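\documentclass{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\title{Quadratic quantum speed-ups for black-box Markov reward processes require storing almost the whole path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many qubits are needed to speed up Monte Carlo estimation for a $T$-step Markov process with $n$-bit states, accessed through a quantum transition oracle. Measurements and classical memory are free. The standard algorithms reach precision $\varepsilon$ with $\O(T/\varepsilon)$ queries by holding a whole path in $Tn$ qubits. We show that this is unavoidable in the worst case. For rewards in $[-1,1]$ and $\rho Tn$ qubits, with $0<\rho<1$ fixed, the optimal number of queries is $1-\rho+o(1)$ times the cost of classical sampling, as $T\to\infty$, $\varepsilon\downarrow0$ and $n/\log(T/\varepsilon)\to\infty$. The lower bound follows from a general simulation theorem. Any string can be encoded in the endpoints of a random Markov process so that a $Q$-query algorithm with $\rho Tn$ qubits is simulated by about $Q/((1-\rho)T)$ classical queries to the string, provided that $T$ is large and $n$ is large compared with the logarithms of the other parameters. Under such conditions, the speed-ups of multivariate estimation, Grover search and Simon's algorithm are lost as well.
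\end{abstract}

\section{Introduction}

Many Monte Carlo computations follow a Markov process for a large number of steps and average a reward over the resulting paths. One reason for their practicality is that the process can forget its past. If a state takes $n$ bits and rewards are attached to states, then a simulation of $T$ steps only stores the current state and a running total.

Quantum algorithms reduce the number of simulated paths from $\O(1/\varepsilon^2)$ to $\O(1/\varepsilon)$, where $\varepsilon$ is the precision \cite{BHMT02,Mon15}. Cornelissen and Jerbi \cite{CJ21} studied this speed-up for Markov reward processes with vector-valued rewards. In their model a \emph{transition oracle} maps a state to a superposition over its successors, and they determined how many calls to it are needed at high precision. Their algorithms, however, cannot forget. They keep every visited state in a path register of about $Tn$ qubits, in order to run the process backwards afterwards.

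It is natural to hope that this cost is an artifact. A deterministic computation can be reversed with only $\O(\log T)$ checkpoints \cite{Ben89}, and an algorithm could also move part of the path into classical memory by measuring it in a suitable basis. In this work we show that, for general transition oracles, no such method preserves the speed-up while saving even one percent of the path register.

\paragraph{Main contributions}
We allow $m$ qubits, arbitrary intermediate measurements, and unlimited classical memory and computation. Only calls to the transition oracle are counted, and all complexities are for the worst-case process.

Our main result is a simulation theorem (Theorem~\ref{thm:sim}). For every string $\x\in\Z_g^r$ with $r\le 2^n/(4Tg)$, we construct a random Markov process with $r$ starting states, such that a walk from the $a$th one ends after $T$ steps in a state labeled $x_a$. Any algorithm that makes $Q$ queries to this process can be simulated, up to total variation distance $\eta$, by a \emph{classical} algorithm that reads at most $Q/h$ entries of $\x$. Here
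\begin{equation}\label{eq:h}
h=\left\lfloor T-\frac mn-100\left(1+\frac{T\Lambda}{n}\right)\right\rfloor,\qquad \Lambda=\log\frac{2QTg}{\eta},
\end{equation}
and we assume that $h\ge1$. When $T$ and $n/\Lambda$ are large, $h$ is essentially the number of steps that do not fit in the quantum memory.

For scalar rewards this gives the trade-off between qubits and queries including its leading constant (Theorem~\ref{thm:scalar}). If $T$, $1/\varepsilon$ and $n/\log(T/\varepsilon)$ tend to infinity, then storing a fixed fraction $\rho<1$ of the path saves a fraction $\rho+o(1)$ of the classical cost. For $\rho>1$ the cost drops to $\O(T/\varepsilon)$. For vector-valued rewards we obtain the complexities in Table~\ref{tab}. The simulation theorem applies to every query problem, so exponential speed-ups disappear below the same threshold (Theorem~\ref{thm:lift}).

\paragraph{Quantum algorithms}
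The matching upper bounds are simple. We sample the beginnings of many paths classically, and apply amplitude estimation to their continuations, which are as long as the memory permits.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{r|c|c}
Case & $3n\le m\le(1-\delta)T^*n$ (this work) & Unlimited qubits \cite{CJ21}\\\hline
Exact-depth & $\widetilde\Theta(T\,d^{2\zeta}/\varepsilon^2)$ & $\widetilde\Theta(T\,d^{\xi}/\varepsilon)$\\
Cumulative-depth, path-independent & $\widetilde\Theta((T^*)^3d^{2\zeta}/\varepsilon^2)$ & $\widetilde\Theta((T^*)^2d^{\xi}/\varepsilon)$
\end{tabular}
\caption{Calls to the transition oracle for rewards in the unit $\ell_q$-ball of $\R^d$ and error $\varepsilon$ in $\ell_p$-norm. Here $\xi=\frac1p+\max\{0,\frac12-\frac1q\}$, $\zeta=\max\{0,\xi-\frac12\}$, and $T^*$ is the effective depth. We fix $\delta>0$ and assume that $\varepsilon\le1/(Cd)$, $T^*\ge C$ and $n\ge C\log(T^*d/\varepsilon)$, for a constant $C=C(\delta)$. See Theorem~\ref{thm:multi}.}
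\label{tab}
\end{table}

\paragraph{Lower bounds}
Our instances carry a symbol along the walk under random masks, which are removed only in the last step. They extend the parity gadget of \cite[Section 5.3]{CJ21} by giving every state many random successors. We record the transitions that the algorithm has made as a forest, in the spirit of compressed and path-recording oracles \cite{Zha19,MH25}. To use a symbol coherently, an algorithm must grow a branch to full length and then erase it. We show that erasing many more than $m/n$ edges that exist at the same time has exponentially small amplitude. Consequently, the amplitude of a forest depends almost only on the symbols whose branches are still long. A classical algorithm can then follow the evolution of the forest, and it reads a symbol only after growing a long branch for it.

\paragraph{Related work}
The closest predecessor is the work of Zhandry \cite{Zha24}. He uses a chain of unclonable states with unwanted by-products to show that black-box removal of intermediate measurements needs either space proportional to the running time, or exponential time. His lower bound concerns unitary algorithms, and his task is easy once measurements are allowed. Our algorithms may measure freely, and our processes are classical Markov chains.

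Space lower bounds for problems with short outputs were recently given in \cite{HHL26,MZ26}; see also \cite{GJX26}. Lower bounds with free classical memory are known for learning from copies of a quantum state \cite{CCHL21}. Quadratic speed-ups are also known to fail when the oracle is faulty \cite{RS08} or has no inverse \cite{TW25}. Here the oracle is exact and its inverse is available. The multivariate estimators of \cite{CHJ22} treat the preparation of a sample as one unitary, so they also need the path register when applied to a Markov process.

Three further ideas come from earlier work. Lemma~\ref{lem:dense} is an oracle version of the pseudorandomness of subset states \cite{GB23,JMW23}. The dimension count in Lemma~\ref{lem:erase} is a form of the argument that replaces a quantum memory by the maximally mixed state \cite{Aar05,KSW07}, which was applied to an erasure task in \cite{ACC26}. The sampler in Theorem~\ref{thm:sim} adapts the gate-by-gate method of Bravyi, Gosset and Liu \cite{BGL22}. We prove all three in the form that we need.

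\paragraph{Organization}
Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:problem} states the problems. Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:lb} proves the simulation theorem, and Section~\ref{sec:app} derives the tight bounds from it. Section~\ref{sec:disc} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}

We first fix notation and the computational model. We then prove a lemma on random oracles that is used twice in the lower bound.

\subsection{Notation}

We write $[r]=\{1,\dots,r\}$ and $\Z_g$ for the integers modulo $g$. Logarithms are to base $2$, and a tilde on $\O$ or $\Theta$ hides factors polylogarithmic in $T^*d/\varepsilon$. Unmarked norms are Hilbert space norms or operator norms. The \emph{weights} of a vector in an orthogonal decomposition are the squared norms of its components. By the Cauchy--Schwarz inequality, the weights of $\psi$ and $\psi'$ differ by at most $\norm{\psi-\psi'}(\norm\psi+\norm{\psi'})$ in $\ell_1$-norm.

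\subsection{Oracle access and memory}

The elements of a state space $S$ are basis states of an $n$-qubit \emph{state register}. One further basis state $\ket\bot$ is the fiducial state. As in \cite{CJ21}, a transition oracle for a stochastic matrix $P$ on $S$ is any unitary satisfying
\[D_P:\ket s\ket\bot\mapsto\ket s\ket{\psi_s},\qquad \ket{\psi_s}=\sum_{s'\in S}\sqrt{P(s,s')}\ket{s'}.\]
We call its two registers the \emph{source} and the \emph{target}.

\begin{definition}[Algorithms with bounded quantum memory]
A $(Q,m)$-algorithm acts on $m$ qubits, initially in a fixed pure state, which include a control qubit and two state registers. It alternates $Q+1$ measurements with $Q$ controlled calls to $D_P$ or $D_P^\dagger$. A measurement is given by finitely many Kraus operators, one for each outcome. Every operation may depend arbitrarily on the \emph{transcript} of earlier outcomes, and the output is a function of the final transcript.
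\end{definition}

Unitary gates, resets and coin flips are special cases of such measurements. An algorithm solves a problem if it succeeds with probability at least $2/3$ for every instance and every transition oracle for that instance.

\subsection{Recording techniques}

In the lower bound, $D_P$ acts on the target as the reflection that exchanges $\ket\bot$ and $\ket{\psi_s}$, so it is its own inverse. Some rows of $P$ will be fixed in advance, and we absorb their action into the measurements. For the other states $s$, let $\Pi_s$ project on the control being $1$, the source being $s$ and the target being $\bot$. Let $\Pi=\sum_s\Pi_s$ and $A=\sum_s\ket1\bra1\otimes\ket s\bra s\otimes\ket{\psi_s}\bra\bot$. A query is then
\begin{equation}\label{eq:U}
U(A)=I-(A-\Pi)(A-\Pi)^\dagger=I-\Pi+A+(I-A)A^\dagger.
\end{equation}
We also use this formula for other operators with $\Pi A=0$ and $A^\dagger A\preceq\Pi$. For these, $\norm{A-\Pi}^2\le2$, so $U(A)$ is a contraction. Moreover, $\norm{U(A)-U(A')}\le4\norm{A-A'}$.

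We represent the measurements by isometries $W_0,\dots,W_Q$, each of which appends its outcome to a transcript register and leaves the earlier entries unchanged. Our oracles depend on finitely many independent \emph{hidden variables}, with joint probability space $\Omega$. We adjoin the space $L_2(\Omega)$, initialized to the constant function $1$, and let the oracle act by multiplication. The weights of the final vector then give the output distribution averaged over the oracle.

A vector has \emph{degree} at most $D$ if it is a sum of vectors that each depend on at most $D$ hidden variables. Averaging over one variable $y$ is an orthogonal projector $\E_y$. These projectors commute and do not increase the degree, and $\sum_y(I-\E_y)\preceq D$ on vectors of degree at most $D$.

\begin{lemma}[Fresh variables]\label{lem:fresh}
Let $A=\sum_eA_e$, where each index $e$ belongs to a source $s(e)$ and each source has $L$ indices. Suppose that $A_e$ is multiplication by a matrix depending on at most five hidden variables, that $\Pi A_e=0$, and that $A_e^\dagger A_{e'}=\delta_{ee'}\Pi_{s(e)}/L$. Let $F_e$ average over a set of variables, where these sets are disjoint for distinct indices with the same source. Put $\tA=\sum_eA_eF_e$ and $\Delta=A-\tA$.

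Then $\tA^\dagger\tA\preceq\Pi$. On vectors of degree at most $D$, the operators $\Delta$ and $U(A)-U(\tA)$ have norm at most $\sqrt{D/L}$ and $4\sqrt{(D+5)/L}$, respectively. In particular, replacing $A$ by $\tA$ in all $Q$ queries moves the final vector by at most $20Q^{3/2}/\sqrt L$.
\end{lemma}

\begin{proof}
We have $\tA^\dagger\tA=\frac1L\sum_e\Pi_{s(e)}F_e\preceq\Pi$. By disjointness,
\[\Delta^\dagger\Delta=\frac1L\sum_e\Pi_{s(e)}(I-F_e)\preceq\frac1L\sum_y(I-\E_y),\]
which bounds $\Delta$. If $\psi$ has degree at most $D$, then $\Delta^\dagger\psi$ has degree at most $D+5$. Hence $\norm{\Delta^\dagger\psi}^2=\langle\psi,\Delta\Delta^\dagger\psi\rangle$ gives $\norm{\Delta^\dagger\psi}\le\sqrt{(D+5)/L}\,\norm\psi$. The second bound now follows from
\[U(A)-U(\tA)=\Delta+\Delta^\dagger-\Delta A^\dagger-\tA\Delta^\dagger.\]
A query raises the degree by at most $10$, so the last claim follows by replacing the queries one at a time.
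\end{proof}

\section{Monte Carlo estimation with bounded memory}\label{sec:problem}

We recall the estimation problems of \cite{CJ21}, and then describe a more general family of problems.

\subsection{Reward functions}

Let $s_0,s_1,\dots$ be the walk governed by $P$ from a given state $s_0$. Rewards take values in the unit $\ell_q$-ball of $\R^d$. In the \emph{exact-depth}, \emph{cumulative-depth} and \emph{path-independent} cases, the value $V(s_0)$ is, respectively,
\[\E[R(s_0,\dots,s_T)],\qquad\sum_{t=0}^T\gamma^t\,\E[R^{(t)}(s_0,\dots,s_t)],\qquad\sum_{t=0}^T\gamma^t\,\E[R_S(s_t)],\]
where $\gamma\in[0,1]$. The effective depth is $T^*=T$ in the first case, and $T^*=\min\{T,1/(1-\gamma)\}$ in the other two. The task is to approximate $V(s_0)$ within $\varepsilon$ in $\ell_p$-norm, where $p,q\in[1,\infty]$.

We let the algorithm know the reward function. Our lower bounds therefore also hold with each of the reward oracles of \cite{CJ21}, however often it is called.

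\subsection{Encoded query problems}

Suppose that states carry known labels in $\Z_g$, and that $r$ starting states are given. We say that $P$ \emph{encodes} $\x\in\Z_g^r$ at depth $T$ if, for every $a\in[r]$, the walk from the $a$th starting state is certain to have label $x_a$ after $T$ steps. A query problem $f$ is a relation between inputs $\x$ and outputs, possibly with a promise. Its \emph{encoded version} asks to solve $f$ on $\x$, given a transition oracle for a matrix that encodes $\x$. We write $\mathsf R_\alpha(f)$ for the classical randomized query complexity of $f$ with error probability $\alpha$.

\section{Quantum algorithms}\label{sec:alg}

This section gives the two constructions that our lower bounds will match. The first keeps only the last $t$ steps of a path coherent.

\begin{lemma}[Estimation with a coherent suffix]\label{lem:suffix}
Consider the exact-depth case with $d=1$. Let $0\le t\le T$, $L\in\N$ and $\alpha,\varepsilon\in(0,1/2)$. There is an algorithm with
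\[(T-t)L+\O\left(\frac{t}{\alpha^2\varepsilon}\right)\text{ queries}\qquad\text{and}\qquad(t+2)n+\O\left(\log\frac L{\alpha\varepsilon}\right)\text{ qubits}\]
whose output is, with probability at least $1-\alpha$, within $\alpha\varepsilon$ of an average of $L$ i.i.d.\ random variables in $[-1,1]$ with mean $V(s_0)$.
\end{lemma}

\begin{proof}
Sample $L$ paths of length $T-t$, measuring after every step, and store them classically. Let $Y_i$ be the expected reward conditioned on the $i$th one. Consider the unitary that prepares a uniform superposition over $i\in[L]$, loads the last state of the $i$th path, takes $t$ more steps, and rotates a qubit so that it reads $1$ with probability $(1+R)/2$. Overall, this qubit reads $1$ with probability $\frac12+\frac1{2L}\sum_iY_i$. Amplitude estimation \cite[Theorem 12]{BHMT02} finds this number within $\alpha\varepsilon/2$, except with probability $\alpha$. It uses the unitary and its inverse $\O(1/(\alpha^2\varepsilon))$ times, and needs $\O(\log(1/(\alpha\varepsilon)))$ further qubits.
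\end{proof}

\begin{lemma}[Reading an encoded string]\label{lem:read}
The encoded version of $f$ can be solved with $T\,\mathsf R_{1/3}(f)$ queries and $2n+1$ qubits. If $f$ has a quantum algorithm with $Q_0$ queries and $m_0$ qubits, then its encoded version can be solved with $2TQ_0$ queries and $(T+1)n+m_0+1$ qubits.
\end{lemma}

\begin{proof}
To read $x_a$ classically, take $T$ steps and measure after each. To read it coherently, load the starting state, take $T$ steps in a path register, add the final label to the answer register, and undo the steps and the loading. The label is the same on every path, so this restores the path register exactly.
\end{proof}

\section{Lower bounds}\label{sec:lb}

We now prove the simulation theorem. We define the instances in Section~\ref{sub:inst} and record their transitions as forests in Section~\ref{sub:forest}. Section~\ref{sub:erase} contains the only use of the memory bound. Section~\ref{sub:local} deduces that amplitudes depend on few entries of the input, and Section~\ref{sub:res} constructs the classical algorithm.

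Throughout this section we fix a $(Q,m)$-algorithm, $g\ge2$, $\eta\in(0,1)$ and $r\le2^n/(4Tg)$. We assume that $h\ge1$ in \eqref{eq:h}, which implies $T>100$, $m<Tn$ and $n>100\Lambda$. Let $N$ be the power of two with $2^n/(4Tg)<N\le2^n/(2Tg)$, and let $K=2^{\lceil4\Lambda\rceil}$ and $M=N/K$. Then
\begin{equation}\label{eq:sizes}
\log N\ge n-2\Lambda\ge\max\{98\Lambda,n/2\},\qquad M\ge K\ge(400Q/\eta)^4,\qquad r\le N.
\end{equation}

\subsection{The hard instances}\label{sub:inst}

We arrange \emph{vertices} in layers $0,\dots,T$. Layer $0$ consists of the \emph{starts} $a\in[r]$. Every other layer has $N$ vertices, divided into $K$ blocks of size $M$. Each vertex $v$ has a key $\kappa_v\in\Z_g$. We set $\kappa_a=x_a$ in layer $0$ and $\kappa_v=0$ in layer $T$, and choose all other keys independently and uniformly.

The states are the pairs $(v,b)$ with $b\in\Z_g$, and the label of $(v,b)$ is $b$. An \emph{edge} is a pair $e=(s,w)$, where $s=(v,b)$ is a state and $w$ lies in the layer after $v$. It has \emph{tail} $v$ and \emph{head} $w$, and it leads to the state
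\[\tau(e)=(w,\;b+\kappa_v-\kappa_w).\]
The set $\mathcal E$ of edges has size at most $gTN^2$. A \emph{cell} consists of the $M$ edges from one state $s$ to one block. We choose one edge $e$ from every cell, independently and uniformly, and set $P(s,\tau(e))=1/K$. The states in layer $T$ are absorbing. Finally, we add a state $s_0$ that moves to $(a,0)$ for a uniformly random $a\in[r]$. These last two kinds of rows are fixed in advance.

There are fewer than $2^n$ states. We denote the distribution of $P$ by $\mathcal P_\x$. The quantity $b+\kappa_v$ is constant along a walk, so every such $P$ encodes $\x$ at depth $T$, with starting states $(a,0)$.

It is easier to analyze an oracle that uses all edges, with random phases. Let $z_e$ and $u_v$ be independent uniform points of the unit circle, one for each edge and one for each vertex. For $e=(s,w)$ with tail $v$, define
\begin{equation}\label{eq:dense}
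C_e=\ket1\bra1\otimes\ket s\bra s\otimes\ket{\tau(e)}\bra\bot,\qquad A_e=\frac{u_vz_eu_w}{\sqrt N}\,C_e.
\end{equation}
The \emph{dense oracle} is $U(\sum_eA_e)$. The products $u_vz_eu_w$ are themselves independent uniform phases. The vertex phases only serve to record which vertices are in use.

\begin{lemma}[Passing to the dense oracle]\label{lem:dense}
The output distributions of the algorithm under $\mathcal P_\x$ and under the dense oracle differ by at most $100Q^{3/2}/\sqrt K$ in $\ell_1$-norm.
\end{lemma}

\begin{proof}
Fix the keys. In both models $A=N^{-1/2}\sum_e\varphi_eC_e$. In the first, $\varphi_e$ is $\sqrt M$ times the indicator that $e$ is chosen. In the second, it is a uniform phase. We regard the tuple $(\varphi_e)_{e\in c}$ as one hidden variable for each cell $c$, and let $F_c$ average over it. In both models the functions $\varphi_e$ of one cell are orthonormal.

Lemma~\ref{lem:fresh} applies with cells as indices and $L=K$, so we may insert the projectors $F_c$. Next, put $\overline\varphi_c=\frac1M\sum_{e\in c}\varphi_e$ and
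\[A'=N^{-1/2}\sum_c\sum_{e\in c}(\varphi_e-\overline\varphi_c)\,C_eF_c.\]
The $C_e$ have orthogonal ranges, $\norm{\overline\varphi_c}=M^{-1/2}$ and $\norm{\varphi_e-\overline\varphi_c}\le1$. Therefore $\norm{\tA-A'}\le M^{-1/2}$ and $A'^\dagger A'\preceq\Pi$. In total, replacing $A$ by $A'$ moves the final vector by at most $24Q^{3/2}/\sqrt K$.

On the variable of cell $c$, the operator $A'$ acts through the rank-one maps $\ket{\varphi_e-\overline\varphi_c}\bra1$. The functions $1$ and $\varphi_e-\overline\varphi_c$ have the same Gram matrix in the two models. Hence the two evolutions with $A'$ give identical weights to the outputs, and the claim follows.
\end{proof}

\subsection{Recording the transitions as a forest}\label{sub:forest}

From now on, $A=\sum_eA_e$ is as in \eqref{eq:dense}, and the hidden variables are the $z_e$, the $u_v$ and the random keys. Thus $\Omega$ is a compact abelian group with its Haar measure. For an edge $e$ with head $w$, let $F_e$ average over $z_e$ and $u_w$, and also over $\kappa_w$ if $w$ is not in layer $T$. Put
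\[\tA_e=A_eF_e,\qquad\tA=\sum_e\tA_e,\qquad\tU=U(\tA),\qquad\beta=20\sqrt{Q/N}.\]
By Lemma~\ref{lem:fresh} with $L=N$, using $\tU$ in place of the dense oracle moves the final vector by at most $Q\beta$.

A \emph{forest} is a set $E$ of edges with distinct heads. A vertex $w$ \emph{descends} from $v$ if $E$ contains a directed path from $v$ to $w$. An edge of $E$ is a \emph{leaf edge} if its head is not the tail of any edge of $E$. A vector is \emph{supported on} $E$ if it is the monomial $\prod_{e\in E}u_{\mathrm{tail}(e)}z_eu_{\mathrm{head}(e)}$ times a vector-valued function of the keys. Different forests give orthogonal subspaces, and we call their sum $\mathcal F$. The initial vector is supported on the empty forest.

\begin{lemma}[Growing and pruning]\label{lem:forest}
Let $\psi$ be supported on $E$. Then $\tA_e\psi=0$ unless the head of $e$ meets no edge of $E$, in which case $\tA_e\psi$ is supported on $E\cup\{e\}$. Similarly, $\tA_e^\dagger\psi=0$ unless $e$ is a leaf edge of $E$, in which case it is supported on $E\setminus\{e\}$.
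\end{lemma}

\begin{proof}
Let $w$ be the head of $e$. The projector $F_e$ kills every monomial in which $z_e$ or $u_w$ has a non-zero exponent. In the monomial of $E$, the exponent of $u_w$ is the number of edges meeting $w$. Since $A_e$ raises both exponents by one and $A_e^\dagger$ lowers both by one, the claims follow.
\end{proof}

In particular, $\tU$ preserves $\mathcal F$, and the edges above a given edge do not change for as long as that edge is present.

\subsection{Erasing edges requires memory}\label{sub:erase}

To follow what happens to particular edges, we write their names in auxiliary registers. These are a device of the analysis, and the algorithm does not act on them. A \emph{tracked vector} has the form $\sum_\pi\ket\pi\otimes\psi_\pi$. Here $\pi=(e_1,e_2,\dots)$ ranges over tuples of distinct edges of some fixed length, and $\psi_\pi\in\mathcal F$ involves only forests containing $\pi$. It \emph{represents} the vector $\sum_\pi\psi_\pi$. We define two kinds of steps on tracked vectors:
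\begin{align*}
\text{keep}:&\quad\ket\pi\otimes\psi\mapsto\ket\pi\otimes\Big(I-\Pi+\tA+(I-\tA)\sum_{e\notin\pi}\tA_e^\dagger\Big)\psi,\\
\text{erase register }i:&\quad\ket\pi\otimes\psi\mapsto\ket{\pi\setminus e_i}\otimes(I-\tA)\tA_{e_i}^\dagger\psi.
\end{align*}
By Lemma~\ref{lem:forest}, both produce tracked vectors. By \eqref{eq:U}, applying $\tU$ to the represented vector gives the sum of the vectors represented after the keep step and after each of the erase steps.

The next lemma rests on the following observation. Undoing a prescribed edge has amplitude about $N^{-1/2}$. This loss can only be recovered by adding amplitudes over the possible edges, which requires the algorithm to hold a register entangled with the edge. A memory of dimension $2^m$ recovers a factor of at most $2^{m/2}$ in total. We write $\overline m=m/\log N$.

\begin{lemma}[Erasure bound]\label{lem:erase}
Take any consecutive part of the algorithm, and replace each query by a prescribed keep or erase step. If $\nu$ of the steps are erase steps, then the resulting operator has norm at most
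\[3\cdot2^\nu N^{-(\nu-\overline m)/33}\]
on tracked vectors of degree at most $10Q$.
\end{lemma}

\begin{proof}
\emph{Removing the tracked phases.} Let $z^\pi=\prod_{e\in\pi}z_e$, and write $\psi_\pi=z^\pi\phi_\pi$. This change of coordinates preserves norms and does not increase the degree. If $e\notin\pi$, then $\tA_e$ and $\tA_e^\dagger$ commute with $z^\pi$. If $e\in\pi$, then $\tA_e$ kills both $\psi_\pi$ and $\phi_\pi$, because the phase of the head of $e$ has a positive exponent. In this case also $\tA_e^\dagger\phi_\pi=0$, because $z_e$ has exponent $-1$ in $A_e^\dagger\phi_\pi$. Hence, in the new coordinates, a keep step is $\tU$ and an erase step is $(I-\tA)\widetilde X$, where
\[\widetilde X=\sum_e\bra e\otimes F_eA_e^\dagger z_e,\qquad X=\sum_e\bra e\otimes A_e^\dagger z_e,\]
and $\bra e$ acts on the register being erased. We have $XX^\dagger=\Pi$ and $\widetilde X\widetilde X^\dagger\preceq\Pi$. The whole operator thus has norm at most $2^\nu$, which proves the lemma if $\nu\le\overline m$. From now on, let $\nu'=\nu-\overline m>0$.

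\emph{Expanding around the dense oracle.} Write each keep step as $U(A)$ plus a correction, and each erase step as $(I-A)X$ plus a correction. Expand the product, and consider a term with $j$ corrections. There are at most $Q^j$ such terms, and we bound each in two ways.

For the first bound, note that all vectors that occur have degree at most $20Q$. On these, the correction to a keep step has norm at most $\beta$, by Lemma~\ref{lem:fresh}. The correction to an erase step is $(I-\tA)(\widetilde X-X)+\Delta X$. Since $(X-\widetilde X)(X-\widetilde X)^\dagger=\Delta^\dagger\Delta$, the argument used there for $\Delta^\dagger$ also bounds $X-\widetilde X$, and this correction has norm at most $3\sqrt{(20Q+5)/N}\le\beta$. So the term has norm at most
\begin{equation}\label{eq:b1}
2^\nu\beta^j.
\end{equation}

\emph{Counting dimensions.} For the second bound, expand each correction into its summands over individual edges. This gives a signed sum of at most $6|\mathcal E|^2$ pieces. Each piece is a product of at most two operators of the form $A_e$, $A_e^\dagger$, $A_eF_e$ or $F_eA_e^\dagger$. In an erase step it has a further factor $z_e\bra e$, for one fixed $e$.

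Choose one piece for each correction. Every $F_e$ is an average of translations of $\Omega$, so by convexity it suffices to bound the product with each $F_e$ replaced by a fixed translation. Move these translations to the left. This only shifts the arguments of the other factors. What remains is a unitary times multiplication by a matrix-valued function $Y(\omega)$, and it suffices to bound $\norm{Y(\omega)}$ for every $\omega\in\Omega$.

The auxiliary registers that are not erased play no role. Moreover, different initial transcripts have orthogonal images under $Y(\omega)$, so we may fix one. The input space then consists of the $m$ qubits and the $\nu$ erased registers. At every point of $\Omega$ we have $\sum_eA_eA_e^\dagger\preceq I/N$, since the $A_e$ have orthogonal ranges. Hence, for every vector $\phi$,
\[\sum_e\norm{(I-A)A_e^\dagger z_e\phi}^2\le\frac4N\norm\phi^2.\]
Fix a basis state $\ket y$ of the $m$ qubits, and sum $\norm{Y(\omega)\ket\pi\ket y}^2$ over the contents of the erased registers, beginning with the one erased last. Each uncorrected erase step contributes a factor of at most $4/N$. A corrected erase step accepts one value of its register and is a contraction, and all other factors are contractions. The sum is therefore at most $(4/N)^{\nu-j}$. Summing over the $2^m$ choices of $y$ bounds the squared Frobenius norm of $Y(\omega)$. Thus the term has norm at most
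\begin{equation}\label{eq:b2}
(6|\mathcal E|^2)^j\,2^{m/2}(2/\sqrt N)^{\nu-j}\le2^\nu N^{-\nu'/2}\big(6|\mathcal E|^2\sqrt N\big)^j.
\end{equation}

\emph{Combining the bounds.} By \eqref{eq:sizes}, $6Q|\mathcal E|^2\sqrt N\le N^5/2$ and $Q\beta\le N^{-1/3}/2$. We use \eqref{eq:b2} for $j\le\nu'/11$ and \eqref{eq:b1} for larger $j$. The total is at most
\[2^\nu\left(2N^{5\nu'/11-\nu'/2}+N^{-\nu'/33}\right)\le3\cdot2^\nu N^{-\nu'/33}.\qedhere\]
\end{proof}

\subsection{Amplitudes depend only on long branches}\label{sub:local}

We next compare different inputs, and write $\tU_\x$ for the operator $\tU$ on input $\x$. The input enters this operator at the first step of the walk. A change of variables moves it to the last step.

Let $\Gamma_\x$ be the following unitary on $\mathcal F$. In the component of a forest $E$, it substitutes $\kappa_v+x_a$ for $\kappa_v$ whenever $v$ is in one of the layers $1,\dots,T-1$ and descends from the start $a$. It preserves supports and degrees, and commutes with the $W_t$. Let
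\[G_\x=\Gamma_\x\tU_\x\Gamma_\x^\dagger,\qquad\psi_t(\x)=W_tG_\x\psi_{t-1}(\x),\]
where $\psi_0$ is the vector before the first query. Since $\Gamma_\x\psi_0=\psi_0$, using $G_\x$ in place of $\tU_\x$ does not change the weights of the outputs.

For $\sigma\subseteq[r]$, let $\x^\sigma$ be $\x$ with the entries in $\sigma$ set to zero. Let $Z_a$ project on the components in which the source register holds a state $(v,b)$, where $v$ is in layer $T-1$ and descends from $a$.

\begin{lemma}[Dependence on the input]\label{lem:gauge}
For every $\x$ there are operators $H_a=Z_aH_aZ_a$ of norm at most $2$ such that $G_{\x^\sigma}=G_\x+\sum_{a\in\sigma}H_a$ for all $\sigma\subseteq[r]$. They add and remove only edges into layer $T$, and raise the degree by at most $10$.
\end{lemma}

\begin{proof}
Suppose that $\tA_e$ attaches $e=((v,b),w)$ to a forest. If $v$ is neither a start nor a descendant of one, then neither key is shifted, and the input plays no role. Otherwise, let $a$ be that start. If $w$ is not in layer $T$, then $\kappa_v$ and $\kappa_w$ are both offset by $x_a$ relative to the all-zero input, and the offsets cancel in $\tau(e)$. Shifting $\kappa_w$ has no other effect, because $F_e$ has averaged over it. If $w$ is in layer $T$, then $\tau(e)$ becomes $(w,b+\kappa_v+x_a)$.

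A query preserves the source $(v,b)$ and changes only edges with tail $v$. So $G_\x$ commutes with the mutually orthogonal projectors $Z_a$. By the previous paragraph, it depends only on $x_a$ on the range of $Z_a$, and it is independent of $\x$ on the complement of all these ranges. The operators $H_a=G_{\x^{\{a\}}}-G_\x$ therefore have the stated properties.
\end{proof}

Let $\sigma(E)$ be the set of starts that have no descendant in layer $h+1$ of the forest $E$. We define the \emph{local vector} $\widehat\psi_t(\x)$ by letting its component on $E$ be the component of $\psi_t(\x^{\sigma(E)})$ on $E$. This component depends only on the entries $x_a$ with $a\notin\sigma(E)$.

\begin{lemma}[Locality]\label{lem:local}
For every $\x$ and every $t\le Q$, we have $\norm{\widehat\psi_t(\x)-\psi_t(\x)}\le2/N$.
\end{lemma}

\begin{proof}
Consider all ways to replace some of the factors $G_\x$ in $\psi_t(\x)$ by operators $H_a$. Let $\psi^\sigma$ be the sum of the resulting vectors in which the set of indices $a$ that occur is exactly $\sigma$. By Lemma~\ref{lem:gauge}, $\psi_t(\x^{\sigma'})=\sum_{\sigma\subseteq\sigma'}\psi^\sigma$. If $J_\sigma$ projects on the forests $E$ with $\sigma\subseteq\sigma(E)$, it follows that
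\begin{equation}\label{eq:moebius}
\widehat\psi_t(\x)-\psi_t(\x)=\sum_{\sigma\ne\emptyset}J_\sigma\psi^\sigma.
\end{equation}

Fix $\sigma$ of size $j$, and group the terms of $\psi^\sigma$ according to the first time at which each $H_a$ occurs. There are at most $Q^j$ groups. In each, the $j$ first occurrences divide the computation into an initial part and $j$ \emph{windows}. Summing over the later occurrences turns every query of a window into $G_{\x^{\sigma'}}$, where $\sigma'$ is the set of indices that have occurred so far. Up to conjugation by $\Gamma_{\x^{\sigma'}}$, a window is thus a consecutive part of the algorithm run with $\tU_{\x^{\sigma'}}$.

Immediately after the first occurrence of $H_a$, every forest in the support contains a path from $a$ to layer $T-1$. Choose one such path for each forest. Write its $k=T-h-1$ edges into layers $h+1,\dots,T-1$ in new auxiliary registers. This is an isometry on tracked vectors, and it does not change the represented vector. Expand all subsequent queries in the windows into keep and erase steps. A tracked edge stays below its start until it is erased, so the edges tracked for different starts are distinct. The operators $H_a$ do not remove tracked edges.

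If a register of $a$ remains at time $t$, then $a$ still has a descendant in layer $h+1$, and $J_\sigma$ kills the term. In the remaining terms all $jk$ registers are erased, so the tracked vector equals the vector it represents. There are at most $Q^{jk}$ choices of erasure times. For each choice we apply Lemma~\ref{lem:erase} to the $j$ windows, whose numbers of erase steps add up to $jk$. Together with $\norm{H_a}\le2$, this gives
\[\norm{J_\sigma\psi^\sigma}\le\left(6Q(2Q)^kN^{-(k-\overline m)/33}\right)^j.\]

Put $\theta=T\Lambda/\log N$. Then $6Q(2Q)^k\le2^{T\Lambda}=N^\theta$. By \eqref{eq:sizes} and $m<Tn$, we have $\theta\le2T\Lambda/n$ and $\overline m\le m/n+2\theta$. The definition of $h$ now gives
\[k\ge\frac mn+99+\frac{100T\Lambda}n\ge\overline m+33(\theta+2).\]
Hence $\norm{J_\sigma\psi^\sigma}\le N^{-2j}$. There are at most $N^j$ sets of size $j$, so \eqref{eq:moebius} has norm at most $\sum_{j\ge1}N^{-j}\le2/N$.
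\end{proof}

\subsection{Results}\label{sub:res}

It remains to sample from the weights of the local vectors while reading few entries of the input.

\begin{theorem}[Classical simulation]\label{thm:sim}
Let $T,Q,n,m,r\in\N$, $g\ge2$ and $\eta\in(0,1)$. Suppose that $r\le2^n/(4Tg)$ and that the number $h$ in \eqref{eq:h} is at least $1$. For every $(Q,m)$-algorithm there is a classical randomized algorithm, with no bound on its running time, that has the following properties for every $\x\in\Z_g^r$.
\begin{enumerate}
\item It always reads at most $\lfloor Q/h\rfloor$ entries of $\x$.
\item Its output is within total variation distance $\eta$ of the output of the quantum algorithm, run with the reflection oracle of a random $P\sim\mathcal P_\x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a component with forest $E$ and definite values of the control, source and target. Suppose that the control is $1$, the source is $s$, the target is a state over the vertex $w$, and $e=(s,w)$ is a leaf edge of $E$. We then define the \emph{base} of the component as $E\setminus\{e\}$. In all other cases its base is $E$. By Lemma~\ref{lem:forest}, $\tA$ preserves the base. Hence $G_\x$ is block-diagonal with respect to the base.

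Let $p_t(B,E)$ and $p'_t(B,E)$ be the weights of base $B$ and forest $E$ in $\psi_{t-1}(\x)$ and in $G_\x\psi_{t-1}(\x)=W_t^\dagger\psi_t(\x)$, respectively. Let $\widehat p_t$ and $\widehat p\,'_t$ be the corresponding weights in $\widehat\psi_{t-1}(\x)$ and $W_t^\dagger\widehat\psi_t(\x)$. By Lemma~\ref{lem:local}, these differ from $p_t$ and $p'_t$ by at most $6/N$ in $\ell_1$-norm.

The classical algorithm maintains a forest $E$, which is initially empty. For $t=1,\dots,Q$ it does the following.
\begin{enumerate}
\item Sample $B$ with probability proportional to $\widehat p_t(B,E)$.
\item Sample a new forest $E'$ with probability proportional to $\widehat p\,'_t(B,E')$, and set $E=E'$.
\item Read $x_a$ for every start $a$ that now has a descendant in layer $h$, unless it was read before.
\end{enumerate}
At the end, it samples an output in proportion to its weight in the component of $\widehat\psi_Q(\x)$ on $E$. If all weights in a step vanish, it keeps its current forest or gives an arbitrary output.

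\emph{The algorithm knows the weights that it needs.} The weights involving a forest depend only on the starts that reach layer $h+1$ in it. For the current forest, these entries have been read. Every candidate $E'$ in the second step is either $B$ or $B$ with one leaf edge added. So a start that reaches layer $h+1$ in $E'$ reaches layer $h$ in $B\subseteq E$, and its entry has been read as well.

\emph{It reads few entries.} Each round removes at most one leaf edge and adds at most one leaf edge. Before $x_a$ is read, at least $h$ edges have been added below $a$. Each of the at most $Q$ additions takes place below at most one start, so at most $\lfloor Q/h\rfloor$ entries are read.

\emph{Its output is accurate.} The first step is a stochastic map that sends the forest marginal of $\widehat p_t$ to its base marginal. Stochastic maps contract $\ell_1$-distances. Hence, if the law of $E$ is within $\alpha$ of the forest marginal of $p_t$, then the law of $B$ is within $\alpha+12/N$ of the base marginal of $p_t$. The same reasoning applies to the second step and to the final output.

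Since $G_\x$ is a contraction on each block, the base marginals of $p_t$ and $p'_t$ differ by exactly $\norm{\psi_{t-1}(\x)}^2-\norm{\psi_t(\x)}^2$. These differences add up to $1-\norm{\psi_Q(\x)}^2\le2Q\beta$. The isometry $W_t$ does not change the weights of forests. So the output law is within $(24Q+12)/N+2Q\beta$ of the output weights of $\psi_Q(\x)$.

Returning to the dense oracle adds $2Q\beta$, and Lemma~\ref{lem:dense} adds $100Q^{3/2}/\sqrt K$. The total is at most $216Q^{3/2}/\sqrt K$, which is less than $\eta$ by \eqref{eq:sizes}.
\end{proof}

\section{Applications}\label{sec:app}

We first apply the simulation theorem to estimation, and then to general query problems.

For estimation we use the following reduction. Construct $\mathcal P_\x$ with $T-1$ in place of $T$, so that the walk from $s_0$ reaches the last layer after $T$ steps. Assign a reward $\mathbf v_b$ to the states with label $b$ in that layer. The exact-depth value is then $\frac1r\sum_a\mathbf v_{x_a}$. If the $x_a$ are drawn independently from a distribution $\mu$, then every new entry that the classical algorithm reads is an independent sample from $\mu$. Thus Theorem~\ref{thm:sim} turns a quantum estimator into a classical estimator that uses $\lfloor Q/h\rfloor$ samples.

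\subsection{The trade-off for scalar rewards}

Let $Z$ be a standard normal variable, and define $\lambda\approx0.967$ by $\P(|Z|\le\lambda)=2/3$. Averaging the rewards of independent paths costs $(\lambda^2+o(1))T/\varepsilon^2$ queries in the worst case.

\begin{theorem}[Asymptotically exact trade-off]\label{thm:scalar}
Consider exact-depth estimation with rewards in $[-1,1]$, $n$-qubit state registers and $m=\lfloor\rho Tn\rfloor$ qubits, where $\rho>0$ is fixed. Let $T\to\infty$, $\varepsilon\downarrow0$ and $n/\log(T/\varepsilon)\to\infty$ simultaneously. If $\rho<1$, the optimal number of queries is
\[\big(1-\rho+o(1)\big)\frac{\lambda^2T}{\varepsilon^2}.\]
If $\rho>1$, it is $\O(T/\varepsilon)$.
\end{theorem}

\begin{proof}
For the upper bound, fix $u>\lambda$ and $\alpha>0$ with $\P(|Z|\le(1-\alpha)u)>2/3+2\alpha$. Let $L=\lceil u^2/\varepsilon^2\rceil$. For small $\varepsilon$, an average of $L$ i.i.d.\ variables in $[-1,1]$ is within $(1-\alpha)\varepsilon$ of its mean with probability at least $2/3+\alpha$. This holds uniformly over distributions, by Chebyshev's inequality when the variance is below a small constant, and by the Berry--Esseen theorem otherwise. Apply Lemma~\ref{lem:suffix} with $t=\min\{T,\lfloor m/n\rfloor-3\}$. If $\rho>1$, then eventually $t=T$. If $\rho<1$, the cost is $(1-\rho+o(1))u^2T/\varepsilon^2$, and we let $u\downarrow\lambda$.

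For the lower bound we use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV98}. For estimators $\widehat\vartheta_L$ of the mean $\vartheta$ of $L$ i.i.d.\ signs, and every $u>0$, it gives
\begin{equation}\label{eq:lam}
\limsup_{L\to\infty}\ \inf_\vartheta\ \P_\vartheta\big(\sqrt L\,|\widehat\vartheta_L-\vartheta|\le u\big)\le\P(|Z|\le u).
\end{equation}
Fix $0<u<\lambda$ and $\eta>0$ with $\P(|Z|\le(1+\eta)u)<2/3-2\eta$. Use the reduction with $g=2$, rewards $\pm1$ and $r=\lceil\varepsilon^{-3}\rceil$. We may assume that $Q\le T/\varepsilon^2$. Then $\Lambda=o(n)$ and $h=(1-\rho-o(1))T$.

By Chebyshev's inequality, the value is within $\eta\varepsilon$ of $\vartheta$ except with probability $\varepsilon/\eta^2$. For small $\varepsilon$, the classical estimator therefore has error at most $(1+\eta)\varepsilon$ with probability at least $2/3-2\eta$, for every $\vartheta$. By \eqref{eq:lam}, it eventually needs more than $\lfloor u^2/\varepsilon^2\rfloor$ samples. Hence $Q\ge hu^2/\varepsilon^2$, and we let $u\uparrow\lambda$.
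\end{proof}

In these instances the reward depends only on the last state, and every state has only $\mathrm{poly}(T/\varepsilon)$ successors. The entropy of a path is therefore $\O(T\log(T/\varepsilon))=o(Tn)$. So the algorithm needs room for the path as the oracle writes it, even when the path contains far less information.

\subsection{Multivariate and discounted rewards}

We now prove the bounds in Table~\ref{tab}. With $q'=\max\{q,2\}$, the exponent there is $\zeta=\max\{0,\frac1p-\frac1{q'}\}$.

\begin{theorem}[Multivariate estimation with bounded memory]\label{thm:multi}
For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. Let $\varepsilon\le1/(Cd)$, $T^*\ge C$, $n\ge C\log(T^*d/\varepsilon)$ and $3n\le m\le(1-\delta)T^*n$. With $m$ qubits, the query complexity is $\widetilde\Theta(Td^{2\zeta}/\varepsilon^2)$ in the exact-depth case, and $\widetilde\Theta((T^*)^3d^{2\zeta}/\varepsilon^2)$ in the cumulative-depth and path-independent cases. The implied constants depend only on $\delta$.
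\end{theorem}

\begin{proof}
We begin with the exact-depth case. Let $w_j=(\E R_j^2)^{1/2}$. Jensen's inequality gives $\norm{\mathbf w}_{q'}\le1$, and hence $\norm{\mathbf w}_p\le d^\zeta$. By Bernstein's inequality and a union bound, the average over $L$ independent paths has $\ell_p$-error
\[\O\big(d^\zeta\sqrt{\log(2d)/L}+d^{1/p}\log(2d)/L\big)\]
with probability at least $2/3$. Since $\varepsilon\le1/d$, it suffices to take $L=\O(d^{2\zeta}\log(2d)/\varepsilon^2)$.

For the lower bound we may assume that $Q\le Td^2/\varepsilon^2$. We use the reduction with $g\le2d$, $\eta=1/100$ and $r=\lceil(100d/\varepsilon)^2\rceil$. For large $C$ we have $h\ge\delta T/2$. By Markov's inequality, the value is within $\varepsilon$ of the mean reward under $\mu$, even in $\ell_1$-norm, except with probability $1/100$. So it suffices to show that a classical estimator with error $2\varepsilon$ and success probability $3/5$ needs $\Omega(d^{2\zeta}/\varepsilon^2)$ samples.

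If $\zeta=0$ or $d$ is bounded, this is the usual bound for the bias of a coin. Otherwise, let $k\in(d/2,d]$ be a power of two. As in \cite{CJ21}, let $O$ be the $k\times k$ identity if $q\le2$, and a normalized Hadamard matrix if $q>2$. Put $\chi=16k^{1/2-\zeta}\varepsilon\le1/2$. For a uniform $\mathbf b\in\{0,1\}^k$, let $\mu$ give the reward $\pm k^{1/2-1/q'}O\mathbf e_j$ probability $(1\pm\chi b_j)/(2k)$. These rewards have unit $\ell_q$-norm, and their mean is $\chi k^{-1/2-1/q'}O\mathbf b$.

Rounding a successful estimate to the nearest such mean gives $\mathbf b^*\in\{0,1\}^k$ with $\norm{O(\mathbf b-\mathbf b^*)}_1\le k/4$. By \cite[Lemma B.1]{CJ21}, for every orthogonal $O'$ only a $2^{-\Omega(k)}$ fraction of $\mathbf y\in\{0,1\}^k$ satisfy $\norm{O'\mathbf y}_1\le k/4$. After changing signs of columns, this shows that a given $\mathbf b^*$ is successful for only a $2^{-\Omega(k)}$ fraction of the strings $\mathbf b$. Each $\mu$ has relative entropy $\O(\chi^2)$ with respect to the uniform distribution. Fano's inequality therefore requires $\Omega(k/\chi^2)=\Omega(d^{2\zeta}/\varepsilon^2)$ samples.

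In the other two cases, the total reward of a path has $\ell_q$-norm $\O(T^*)$, and paths can be truncated after $\O(T^*\log(T^*d/\varepsilon))$ steps. This gives the upper bound. For the lower bound, let the walk reach its absorbing layer at time $T_0=\lfloor(1-\delta/2)T^*\rfloor$, and give rewards only in that layer. Since $\gamma\ge1-1/T^*$, the value is multiplied by the known factor $\sum_{t=T_0}^T\gamma^t\ge\delta T^*/8$. Moreover, $m\le(1-\delta/4)T_0n$. The exact-depth bound with depth $T_0$ and precision $8\varepsilon/(\delta T^*)$ now gives the claim.
\end{proof}

\subsection{Search and other query problems}

Reinforcement learning also requires comparing starting states or actions, and quantum algorithms do this by evaluating them in superposition. The next theorem shows that this is subject to the same memory threshold.

\begin{theorem}[Lifting classical query complexity]\label{thm:lift}
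Let $f$ be a query problem on $\Z_g^r$, and let $\delta\in(0,1)$. Suppose that $T\ge500/\delta$, $n\ge(500/\delta)\log(30T^2rg)$ and $2n+1\le m\le(1-\delta)Tn$. Then the optimal number $Q$ of queries for the encoded version of $f$ with $m$ qubits satisfies
\[\frac\delta2\,T\,\mathsf R_{2/5}(f)\le Q\le T\,\mathsf R_{1/3}(f).\]
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{lem:read}, and it implies $Q\le Tr$. Apply Theorem~\ref{thm:sim} with $\eta=1/15$. Then $\Lambda\le\delta n/500$, so $h\ge\delta T-101-\delta T/5\ge\delta T/2$. The classical algorithm solves $f$ with error probability at most $2/5$, and hence $\mathsf R_{2/5}(f)\le Q/h$.
\end{proof}

For example, fix $\delta$ and assume the conditions of the theorem. Deciding whether any of $r$ starting states leads to a reward takes $\Theta(Tr)$ queries. With $(T+2)n$ qubits, Grover's algorithm \cite{Gro96} and Lemma~\ref{lem:read} need only $\O(T\sqrt r)$.

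The gap can be exponential. Simon's problem with $r=g=2^\ell$ has randomized query complexity $2^{\Omega(\ell)}$, and a quantum algorithm with $\O(\ell)$ queries and $2\ell$ qubits \cite{Sim97}. If $\log T=o(n)$, we can take $\ell=\Theta(n)$. The encoded problem is then solved by $\O(Tn)$ queries with $(T+2)n$ qubits, but it requires $2^{\Omega(n)}$ queries with $(1-\delta)Tn$ qubits.

\section{Discussion \& Outlook}\label{sec:disc}

For long processes on large state spaces, the path register of \cite{CJ21} has the smallest size that permits a quadratic speed-up, up to a factor $1+o(1)$. An algorithm that keeps the speed-up with fewer qubits must use more than the transition oracle of a general process.

One such resource is control over the randomness. Suppose that each step is available as a reversible oracle for a function of the state and an $\O(n)$-bit seed. One can then draw the seeds of $\O(1/\varepsilon^2)$ paths in advance, and apply amplitude estimation to the index of the path. For a reward on the last state and any fixed $\alpha>0$, Bennett's method \cite{Ben89} gives $\O(T^{1+\alpha}/\varepsilon)$ queries with $\O(n\log T+\log(1/\varepsilon))$ qubits. Our lower bound does not apply to that model. It shows that the two kinds of access differ exponentially in how the required memory grows with $T$.

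Several questions remain. Our instances have many successors per state and are far from reversible, so the trade-off for bounded branching or for reversible processes may be different. We also do not treat state spaces with fewer than $\mathrm{poly}(T/\varepsilon)$ states. Finally, \eqref{eq:h} locates the threshold only up to $\O(n+T\Lambda)$ qubits, and it would be interesting to understand the behavior inside this window.

\end{document}
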